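# Safe Bootstrapping for Supervised Learning: A Characterization of Eligibility Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Pan, Wen, Xiao and Torr recast regression as policy evaluation on a Markov chain over the data points. They showed that temporal difference (TD) learning gives the best linear unbiased estimator when the chain is reversible and matches the noise covariance exactly.

**Objectives:** We ask which bootstrapping schemes are *safe*: whatever the features, no prediction has larger variance than under ordinary least squares (OLS).

**Methods:** Each scheme has a working covariance, which need not be symmetric. We reduce the comparison of two schemes over all features to a test involving one vector, and solve that test algebraically.

**Results:** We determine exactly when one scheme dominates another. It follows that one-step TD on a non-reversible chain is never safe, for any noise. Among all multi-step targets, the λ-returns are the only ones that are safe on every symmetric chain with matching noise. When the dimension exceeds half the sample size, our algebraic condition is necessary even for almost every feature matrix, under a multiplicity assumption on the noise. Lowering the discount is unsafe, and we give its worst-case cost in closed form. This cost is unbounded as the correlation grows.

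**Conclusions:** Raising λ and lowering γ both lead from TD back to OLS. Only the first protects every prediction along the way, and this property singles out eligibility traces.

## 1 Introduction

A regression method can profit from correlation between the labels. If the noise covariance is known, generalized least squares (GLS) is at least as precise as OLS for every feature matrix and every test input [1]. This guarantee is useful because it is available before any features are chosen.

Pan et al. [10] brought reinforcement learning (RL) to this problem. They place a Markov chain on the training set, read the labels as state values, and run TD learning. Their Proposition 4.2 shows that TD equals GLS when the chain is reversible and matches the noise. They leave non-reversible chains open, and suggest a small discount when little is known about the data.

In statistics, imperfect weights have mostly been compared with GLS [3, 8]. A finite-sample comparison with OLS was begun by Szroeter [13], and Wiens [15] gave minimax properties of OLS. The closest work to ours is by Bryan, Zhou and Li [5]. They treat a symmetric working covariance that commutes with the true one, with eigenvalues $\omega_i$ and $c_i$ respectively. They prove that the determinant, or the trace, of the estimator's covariance is at most that of OLS for all features if and only if

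$$1\le \omega_i/\omega_j\le 2c_i/c_j-1\qquad\text{whenever } c_i\ge c_j. \tag{1}$$

These criteria allow a loss on one prediction to be offset by a gain on another. The assumptions also exclude the non-symmetric weights that TD produces.

In RL, the amount of bootstrapping is traditionally set by the λ-return [12]. Konidaris et al. [9] derived its geometric weights from modelling assumptions that they went on to question. Daley et al. [6] showed that its variance reduction is shared by other averages of multi-step returns. For linear features, the classical error bound improves with λ [14], and exact approximation factors are known [11, 16]. The review [2] describes the improvement of the error itself as a tendency supported by bounds and experiments.

We know of no work that determines which schemes keep the guarantee of GLS over OLS. This study answers that question. Section 3 characterizes dominance between any two weighted estimators, with no symmetry or commutativity assumption. Section 4 applies this to TD and obtains a characterization of the λ-return. Section 5 computes the exact price of a cautious discount.

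## 2 Background

This section fixes notation for the two settings.

### 2.1 Regression with Correlated Noise

Let $y=Xw^*+\epsilon$, where $X\in\mathbb R^{n\times d}$ has rank $d$, $\mathbb E\epsilon=0$ and $\operatorname{Cov}\epsilon=C\succ0$. Unless stated otherwise, $n$ and $d$ are fixed with $2\le d\le n-1$.

A **weighting** is a real $n\times n$ matrix $S$, possibly non-symmetric, with $z^\top Sz>0$ for all $z\neq0$. Its inverse $W=S^{-1}$ has the same property and is called the **working covariance**. The estimator

$$w_S=(X^\top SX)^{-1}X^\top Sy$$

is unbiased and does not change when $S$ is rescaled. We write $\Sigma_S(X)$ for its covariance. OLS has $S=I$, and GLS has $S=C^{-1}$.

At a test input $x\in\mathbb R^d$, the prediction is $x^\top w_S=a^\top y$ and has variance $a^\top Ca$. The **coefficient vector** $a=S^\top X(X^\top S^\top X)^{-1}x$ is the unique solution of

$$X^\top a=x,\qquad W^\top a\in\operatorname{col}X. \tag{2}$$

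### 2.2 TD Learning on a Dataset

Let $P$ be an irreducible transition matrix on the data points, chosen independently of the labels. Let $D$ be the diagonal matrix of its stationary distribution. The target of [10] is $y_t-\gamma(y_{t+1}-x_{t+1}^\top w)$ with $0<\gamma<1$. We allow every **multi-step target**

$$y_t-\sum_{k\ge1}b_k\,(y_{t+k}-x_{t+k}^\top w),\qquad b_k\ge0,\quad \sum_k b_k<1. \tag{3}$$

This covers all discounts and all averages of $k$-step returns. The fixed point of the expected update is $w_S$ with $S=D(I-\sum_kb_kP^k)$. This matrix is a weighting because $P$ is non-expansive in the norm $\|z\|_D=(z^\top Dz)^{1/2}$, by Jensen's inequality.

**Table 1.** Standard targets and their weightings.

| Target | Nonzero coefficients | Weighting |
|---|---|---|
| No bootstrapping | none | $D$ |
| One-step TD | $b_1=\gamma$ | $D(I-\gamma P)$ |
| $k$-step TD | $b_k=\gamma^k$ | $D(I-\gamma^kP^k)$ |
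| TD(λ) | $b_k=(1-\lambda)\lambda^{k-1}\gamma^k$ | $S^{(\lambda)}=D(I-\gamma\lambda P)^{-1}(I-\gamma P)$ |

The last system is recorded, without analysis, in the appendix of [10]. Its working covariance is affine in λ:

$$W^{(\lambda)}=(1-\lambda)(I-\gamma P)^{-1}D^{-1}+\lambda D^{-1}. \tag{4}$$

If $P$ is symmetric, then $D=I/n$, so TD(1) is OLS.

## 3 Dominance Between Weighted Estimators

This section solves the comparison problem for arbitrary weightings. The proofs are in Appendix A.

**Dominance and safety.** Define the worst-case variance ratio

$$\mathcal R(S_1,S_2)=\sup_{X}\ \sup_{x\ne0}\ \frac{x^\top\Sigma_{S_1}(X)\,x}{x^\top\Sigma_{S_2}(X)\,x}.$$

We say that $S_1$ **dominates** $S_2$ if $\mathcal R(S_1,S_2)\le1$, that is, if $\Sigma_{S_1}(X)\preceq\Sigma_{S_2}(X)$ for every $X$. A weighting is **safe** if it dominates $I$.

**Eliminating the features.** The features matter only through the difference $h$ of the two coefficient vectors. Call $h\in\mathbb R^n$ *regular* if $W_1h$ and $W_2h$ are linearly independent.

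**Lemma 3.1.** *Let $\eta\ge0$. Then $\mathcal R(S_1,S_2)\le1+\eta$ if and only if, for every regular $h$, there are $\alpha,\beta\in\mathbb R$ such that*

$$\ell:=h^\top(2\alpha W_1-C)h\ge0\qquad\text{and}\qquad \big\|(\alpha W_1-\beta W_2-C)h\big\|_{C^{-1}}^2\le\eta\,\ell. \tag{5}$$

The multipliers in (5) may depend on $h$. When $\eta=0$ they turn out to be constant, which gives the main theorem.

**Theorem 3.2 (Characterization of Dominance).** *Let $S_1$ and $S_2$ be weightings that are not proportional. Then $S_1$ dominates $S_2$ if and only if there are $\alpha>0$ and $\beta\in\mathbb R$ with*

$$\alpha W_1=C+\beta W_2\qquad\text{and}\qquad C+\beta\,(W_2+W_2^\top)\succeq0. \tag{6}$$

**Remark 1.** The second condition is automatic when $\beta\ge0$. Up to scale, the only way to improve an estimator for all features is therefore to move its working covariance along the straight line towards $C$. The second condition says how far past $C$ one may go.

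**Remark 2.** Sufficiency in Lemma 3.1 and Theorem 3.2 is the elementary direction, and it also holds for $d=1$. Necessity shows a sharp change at $d=2$. With one feature, (1) is the exact condition for a symmetric commuting weighting to be safe, and it admits $C^{1/2}$ and many other functions of $C$. With two features, only a one-parameter family remains.

## 4 TD v.s. OLS for Arbitrary Features

We now apply Theorem 3.2 to one-step TD and to multi-step targets. We then show that the features on which unsafe schemes lose need not be exceptional.

### 4.1 One-Step TD and Reversibility

**Corollary 4.1 (Safety of One-Step TD).** *The weighting $S=D(I-\gamma P)$ is safe if and only if $P$ is reversible and*

$$C=\sigma^2\,(S^{-1}+\tau I)\qquad\text{for some }\sigma>0\text{ and }-1<\tau\|S\|_2\le1 .$$

*Proof.* By irreducibility, $S$ is not a multiple of $I$. Apply Theorem 3.2 with $W_2=I$. The identity $\alpha W=C+\beta I$ forces $S$ to be symmetric, which means $DP=P^\top D$. Put $\sigma^2=\alpha$ and $\tau=-\beta/\alpha$. Then $C\succ0$ reads $W+\tau I\succ0$, and $C+2\beta I\succeq0$ reads $W-\tau I\succeq0$. The smallest eigenvalue of $W$ is $1/\|S\|_2$. ∎

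**Remark.** Proposition 4.2 of [10] is the case $\tau=0$. TD stays safe under added white noise up to an exact level, and under no other change in the shape of $C$ than a multiple of $I$. A non-reversible chain may help for particular features, but for no noise covariance does it help for all of them.

### 4.2 Multi-Step Targets and Eligibility Traces

By (4), TD(λ) travels along a straight line of working covariances, as Theorem 3.2 requires. No other target does.

**Theorem 4.2 (Characterization of the λ-Return).**

*(a) Suppose $C$ is a multiple of $W^{(\lambda_0)}$ for some $\lambda_0\in[0,1]$. For every $X$, the covariance of TD(λ) is nonincreasing on $[0,\lambda_0]$ and nondecreasing on $[\lambda_0,1]$ in the order $\preceq$.*

*(b) Fix $0<\gamma_0<1$. A target (3) is safe under $C=(I-\gamma_0P)^{-1}$ for every irreducible symmetric $P$ on $n$ points if and only if*

$$b_k=(1-\lambda)\lambda^{k-1}\gamma_0^k\quad(k\ge1)\qquad\text{for some }\lambda\in[0,1].$$

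*Proof.* (a) Rescale so that $C=W^{(\lambda_0)}$. If $\lambda=\theta\lambda_0+(1-\theta)\lambda'$ with $0<\theta\le1$, then (4) gives

$$\theta^{-1}W^{(\lambda)}=C+\theta^{-1}(1-\theta)\,W^{(\lambda')}.$$

This is (6) with $\beta\ge0$, so TD(λ) dominates TD(λ′).

(b) Sufficiency is part (a) with $\gamma=\gamma_0$ and $\lambda_0=0$. For necessity, let $\psi(z)=\sum_kb_kz^k$. If $\psi=0$, take $\lambda=1$.

Otherwise fix a unit vector $q\perp\mathbf 1$. For $|p|<1/n$, the matrix $P=\mathbf 1\mathbf 1^\top/n+p\,qq^\top$ is positive, symmetric and stochastic, with eigenvalues $1$, $p$ and $0$. The weighting is not scalar, since $\psi(1)>0=\psi(0)$. Theorem 3.2 therefore gives $\lambda,\mu\in\mathbb R$ with

$$\frac1{1-\psi(z)}=\lambda+\frac{\mu}{1-\gamma_0z}\qquad\text{for }z\in\{0,1,p\}.$$

Taking $z=0$ gives $\mu=1-\lambda$. Taking $z=1$ determines λ independently of $p$ and shows that $\lambda<1$. Hence $\psi(p)=(1-\lambda)\gamma_0p/(1-\lambda\gamma_0p)$ near $p=0$. Comparing Taylor coefficients gives the formula, and $b_2\ge0$ gives $\lambda\ge0$. ∎

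The case $\lambda_0=1$ of part (a) needs no reversibility. It has a consequence for ordinary policy evaluation, where the TD(λ) fixed point $w_\lambda$ is $w_{S^{(\lambda)}}$ with the value function $v$ in place of $y$.

**Corollary 4.3.** *For every irreducible chain, every $X$ and every $x$, both of the following are nonincreasing in $\lambda\in[0,1]$:*

$$\sup_{v\notin\operatorname{col}X}\frac{|x^\top(w_\lambda-w_1)|}{\|v-Xw_1\|_D},\qquad\qquad \sup_{v\notin\operatorname{col}X}\frac{\|v-Xw_\lambda\|_D}{\|v-Xw_1\|_D}.$$

*Proof.* Let $a_\lambda$ be the coefficient vector of TD(λ) at $x$, and let $h=a_\lambda-a_1$. Since $X^\top h=0$, we have $x^\top(w_\lambda-w_1)=h^\top(v-Xw_1)$. By Cauchy–Schwarz, with equality at $v=D^{-1}h$, the square of the first supremum is

$$h^\top D^{-1}h=a_\lambda^\top D^{-1}a_\lambda-a_1^\top D^{-1}a_1 .$$

The equality uses $D^{-1}a_1\in\operatorname{col}X$. Theorem 4.2(a) with $C=D^{-1}$ shows that this quantity is nonincreasing. Maximizing it over $x^\top(X^\top DX)^{-1}x=1$ and adding one gives the square of the second supremum, by Pythagoras. ∎

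The second quantity is the exact approximation factor of [11, 16]. It is thus monotone in λ for each individual chain and feature matrix.

### 4.3 Typical Features

One might suspect that safety fails only on contrived features. In high dimension the opposite holds.

**Theorem 4.4 (Failure for Almost All Features).** *Let $n/2<d<n$, and suppose every eigenvalue of $C$ has multiplicity less than $d$. If $S^{-1}\notin\operatorname{span}\{C,I\}$, then for Lebesgue-almost every $X$ some prediction of $w_S$ has strictly larger variance than that of OLS.*

In particular, for one-step TD on a non-reversible chain and i.i.d. Gaussian features, such a prediction exists with probability one.

**Remark.** The threshold $n/2$ is sharp. Let $d\le n/2$, and let $C$ have distinct eigenvalues $c_i$ with orthonormal eigenvectors $q_i$. Give $X$ the columns $q_i+q_{i+d}$ for $i\le d$. The covariances of GLS and OLS are then diagonal, with respective entries

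$$\frac{c_ic_{i+d}}{c_i+c_{i+d}}<\frac{c_i+c_{i+d}}4 .$$

By continuity, every weighting near $C^{-1}$ strictly beats OLS on an open set of features.

## 5 Worst-Case Analysis of the Discount

This section measures how much an unsafe scheme can lose. The proofs are in Appendix A. We begin with an exact test in terms of eigenvalues.

**Proposition 5.1.** *Let $W=S^{-1}$ be symmetric, not scalar, and commuting with $C$. Let $\omega_i$ and $c_i$ be their eigenvalues in a common orthonormal eigenbasis. For $\eta>0$, we have $\mathcal R(S,I)\le1+\eta$ if and only if one pair $(\alpha,\beta)$ satisfies*

$$F_i(\alpha,\beta):=(\alpha\omega_i-\beta-c_i)^2-\eta\,c_i(2\alpha\omega_i-c_i)\le0\qquad\text{for all }i .$$

Now suppose the user has the correct symmetric chain but chooses a cautious discount:

$$C=(I-\gamma_0P)^{-1},\qquad S=I-\gamma P,\qquad 0<\gamma<\gamma_0<1. \tag{7}$$

This choice satisfies (1), so its trace and determinant are no worse than those of OLS [5]. Individual predictions behave differently.

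**Theorem 5.2 (Exact Price of a Small Discount).** *Put $u=1/\gamma$, $u_0=1/\gamma_0$, $\delta=u-u_0$, $U=\sqrt{u^2-1}$ and $U_0=\sqrt{u_0^2-1}$. Under (7), the supremum of $\mathcal R(S,I)$ over all $n>d$ and all irreducible symmetric $P$ equals $\rho^2$, where $\rho>1$ is the positive root of*

$$U\rho^2-\Big(U_0+\frac{\delta\,(u-U)}{U_0}\Big)\rho-\delta=0. \tag{8}$$

*In particular, for fixed $\gamma$ and $\gamma_0\to1$,*

$$\rho^2\sim\frac{1}{1-\gamma_0^2}\cdot\frac{1-\gamma}{1+\gamma}\cdot\frac{1-\sqrt{1-\gamma^2}}{1+\sqrt{1-\gamma^2}}.$$

For $\gamma=1/2$ and $\gamma_0=0.9,\ 0.99,\ 0.999$, the factor $\rho^2$ is about $1.11$, $2.34$ and $13.2$. The same order of growth occurs for a fixed chain and typical features.

**Proposition 5.3.** *Fix $\gamma$ and an irreducible symmetric $P$ with at least three distinct eigenvalues. Under (7), for almost every $X$ there is a test input at which, as $\gamma_0\to1$, the OLS variance stays bounded while the TD variance is at least a positive constant times $1/(1-\gamma_0)$.*

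**Worked example.** Take

$$P=\frac12\begin{pmatrix}1&1&0\\1&0&1\\0&1&1\end{pmatrix},\qquad X=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix},\qquad x=\begin{pmatrix}1\\-1\end{pmatrix}.$$

OLS predicts $y_1-y_2$, and TD with $\gamma=1/2$ predicts $y_1-y_2+\frac2{11}y_3$. Diagonalizing $P$ gives

$$a^\top Ca=\frac{(a_1+a_2+a_3)^2}{3(1-\gamma_0)}+\frac{(a_1-a_3)^2}{2-\gamma_0}+\frac{(a_1-2a_2+a_3)^2}{6+3\gamma_0}.$$

At $\gamma_0=0.999$, the variance is about $2.0$ for OLS and $12.8$ for TD. OLS cancels the large noise component shared by all labels, and the bootstrap term brings it back.

**Practical choices: λ v.s. γ.** A user who trusts the chain but wants to bootstrap less should keep the discount and raise λ. Suppose $P$ is symmetric and the noise is the matching noise plus white noise of unknown size. Then $C$ is a multiple of some $W^{(\lambda_0)}$, and Theorem 4.2(a) shows that every $\lambda\ge\lambda_0$ is safe. Overestimating the white noise can therefore reduce the gain over OLS, but cannot turn it into a loss.

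## 6 Conclusion

This paper determines when one weighted least squares estimator is at least as precise as another for all features. For TD learning on supervised data, the answer rules out one-step TD on non-reversible chains and identifies the λ-returns as the only targets that are safe on all symmetric chains with matching noise. It also yields an exact, unbounded price for lowering the discount.

**Future work and limitations.** The results concern fixed points of linear models with the identity link. They do not cover the noise of stochastic updates, nonlinear links, or chains built from the labels. A chain tuned to one feature matrix may do well there without being safe. Safety is also a demanding criterion, and (1) remains the relevant one when only total variance matters. For non-commuting $S$ and $C$, Lemma 3.1 is exact, but we do not know an efficient way to evaluate $\mathcal R$.

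## A Proofs

Sections A.1 and A.2 prove the results of Section 3, Section A.3 proves Theorem 4.4, and Sections A.4–A.6 prove the results of Section 5.

### A.1 Proof for Lemma 3.1

**Which pairs of coefficient vectors occur.** Let $a_1,a_2$ be the coefficient vectors of $S_1,S_2$ for some $(X,x)$, and let $h=a_1-a_2$. By (2), $h\perp\operatorname{col}X$, and hence

$$a_1^\top W_1h=0,\qquad a_2^\top W_2h=0. \tag{9}$$

Conversely, suppose $a_1\ne a_2$ satisfy (9) with $h=a_1-a_2$. Then $W_1^\top a_1$ and $W_2^\top a_2$ lie in $h^\perp$. Since $2\le d\le n-1$, we can choose $X$ of rank $d$ with

$$\{W_1^\top a_1,\ W_2^\top a_2\}\subseteq\operatorname{col}X\subseteq h^\perp .$$

Set $x=X^\top a_1=X^\top a_2$. By (2), $a_1$ and $a_2$ are the coefficient vectors at $x$. Also $x\ne0$, since otherwise both would vanish.

If $h\neq0$ and (9) holds, then $h$ is regular. Otherwise $W_1h$ would be a multiple of $W_2h$, and (9) would give $h^\top W_1h=0$. Pairs with $h=0$ have variance ratio one.

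**Duality.** Write $a=a_2$ and $a_1=a+h$. We have shown that $\mathcal R\le1+\eta$ if and only if, for every regular $h$,

$$\eta\,a^\top Ca-2a^\top Ch-h^\top Ch\ge0\qquad\text{whenever }(a+h)^\top W_1h=a^\top W_2h=0 .$$

For fixed regular $h$, the left side is a convex quadratic in $a$, and the constraints define a nonempty affine set. A convex quadratic that is bounded below on such a set attains its minimum there and has Lagrange multipliers. So the inequality holds if and only if some Lagrangian is nonnegative on all of $\mathbb R^n$.

Adding $2\alpha(a+h)^\top W_1h-2\beta a^\top W_2h$ gives the Lagrangian

$$\eta\,a^\top Ca+2a^\top(\alpha W_1-\beta W_2-C)h+\ell .$$

It is nonnegative for all $a$ exactly when (5) holds. This includes the case $\eta=0$. ∎

### A.2 Proof for Theorem 3.2

The next lemma is a variant of known results on locally linearly dependent operators [4]. We give a direct proof.

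**Lemma A.1.** *Let $n\ge3$ and $A,B\in\mathbb R^{n\times n}$. Suppose that for all $h$ in a dense open set $\mathcal O$, the vectors $h$ and $Bh$ are independent and $Ah=\alpha(h)Bh-\beta(h)h$. Assume that either $\alpha>0$ on $\mathcal O$, or $B$ has no eigenspace of dimension $n-1$. Then $A\in\operatorname{span}\{B,I\}$.*

*Proof.* Define

$$\Phi(h)=h(Ah)^\top-(Ah)h^\top,\qquad \Psi(h)=h(Bh)^\top-(Bh)h^\top .$$

Their entries are quadratic forms in $h$. On $\mathcal O$ we have $\Phi=\alpha\Psi$, and $\Psi(h)$ has column space $\operatorname{span}\{h,Bh\}$. If $\Phi\equiv0$, every nonzero vector is an eigenvector of $A$, so $A$ is scalar.

Otherwise pick an entry $\Psi_{ij}\not\equiv0$. The identity $\Psi_{ij}\Phi=\Phi_{ij}\Psi$ holds on $\mathcal O$, and hence everywhere. Cancelling common factors gives $g\Phi=f\Psi$, where $f$ and $g$ are nonzero coprime homogeneous polynomials of the same degree $k\le2$. Thus $g$ divides every entry of $\Psi$, and $g\alpha=f$ on $\mathcal O$.

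If $k=2$, then $\Psi(h)$ is $g(h)$ times a constant matrix. All of $\mathcal O$ would lie in one plane, which is impossible for $n\ge3$.

If $k=1$, then $f$ and $g$ are independent linear forms. So $fg<0$ on a nonempty open set, and α takes negative values. Moreover, $\Psi$ vanishes on the hyperplane $g=0$. That hyperplane consists of eigenvectors of the non-scalar matrix $B$, so it is an eigenspace. Both alternatives in the hypothesis fail.

Hence $k=0$ and α is constant. Every nonzero vector is then an eigenvector of $A-\alpha B$, which must be scalar. ∎

We now prove the theorem. If (6) holds, then (5) holds with $\eta=0$ for every $h$, because $\ell=h^\top(C+2\beta W_2)h\ge0$.

Conversely, suppose $S_1$ dominates $S_2$. Put $B=W_2^{-1}W_1$ and $A=W_2^{-1}C$. Since $B$ is not scalar, the regular vectors form a dense open set. For each of them, Lemma 3.1 with $\eta=0$ gives

$$Ah=\alpha(h)Bh-\beta(h)h,\qquad 2\alpha(h)\,h^\top W_1h\ge h^\top Ch>0 .$$

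So $\alpha(h)>0$, and Lemma A.1 gives $A=\alpha B-\beta I$ for constants $\alpha,\beta$. This is the identity in (6). Since $h$ and $Bh$ are independent, $\alpha(h)=\alpha$. The inequality $\ell\ge0$ then reads $h^\top(C+2\beta W_2)h\ge0$, and it extends to all $h$ by density. ∎

### A.3 Proof for Theorem 4.4

Let $m=n-d$, so that $2m<n$. For $N\in\mathbb R^{n\times m}$, write $T_N=\operatorname{col}[N,CN]$. Suppose $\Sigma_S(X)\preceq\Sigma_I(X)$ on a set of positive measure. We show that $W\in\operatorname{span}\{C,I\}$.

**Step 1: a rank condition.** Take such an $X$, and let the columns of $N$ span $(\operatorname{col}X)^\perp$. If $a\perp T_N$, then both $a$ and $Ca$ lie in $\operatorname{col}X$. So $a$ is the OLS coefficient vector at $x=X^\top a$. Any other solution $a+h$ of $X^\top(a+h)=x$ has the strictly larger variance $a^\top Ca+h^\top Ch$.

Hence $a$ is also the coefficient vector of $S$, and (2) gives $a\perp\operatorname{col}(WN)$. Thus $\operatorname{col}(WN)\subseteq T_N$, and

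$$\operatorname{rank}[N,CN,WN]\le2m. \tag{10}$$

Split $X$ into its top $d\times d$ block $X_1$ and the remainder $X_2$. When $X_1$ is invertible, we may take

$$N=\begin{pmatrix}-X_1^{-\top}X_2^\top\\ I_m\end{pmatrix}.$$

The minors expressing (10) are then rational in $X$. They vanish on a set of positive measure, so they vanish identically. Condition (10) is unchanged when $N$ is multiplied on the right by an invertible matrix. It therefore holds whenever the bottom block of $N$ is invertible, and by continuity for every $N$.

**Step 2: generic $N$.** We claim that on a dense open set $\mathcal U$ of matrices $N$:

- (i) $\dim T_N=2m$;
- (ii) $\operatorname{col}(sI+tC)\subseteq T_N$ only if $s=t=0$.

A lower bound on a rank holds on a dense open set as soon as it holds for one $N$. For (i), order the eigenvalues as $c_1\le\dots\le c_n$, with eigenvectors $q_i$. The multiplicity assumption gives $c_i\ne c_{i+d}$. Since $m<d$, the columns $q_i+q_{i+d}$, $i\le m$, provide an example.

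For (ii), an invertible $sI+tC$ is excluded by $2m<n$. The remaining candidates are multiples of $C-c_iI$, each of which has rank at least $m+1$. For generic $N$ we therefore have $\operatorname{rank}[N,C-c_iI]\ge2m+1$ for all $i$, which rules out the inclusion.

**Step 3: differentiation.** The following tangent-space argument is in the spirit of Terracini's lemma. By (10) and (i), on $\mathcal U$ we can write

$$WN=N\Lambda+CNM$$

with unique $m\times m$ matrices $\Lambda$ and $M$, depending smoothly on $N$. Differentiate with respect to the $i$th column of $N$ in an arbitrary direction $z\in\mathbb R^n$. Column $j\neq i$ of the result shows that

$$(\Lambda_{ij}I+M_{ij}C)\,z\in T_N .$$

By (ii), $\Lambda$ and $M$ are diagonal. So the first column $h$ of any $N\in\mathcal U$ satisfies $Wh\in\operatorname{span}\{h,Ch\}$, with $h$ and $Ch$ independent. These columns form a dense open set. Since $C$ has no eigenspace of dimension $n-1\ge d$, Lemma A.1 gives $W\in\operatorname{span}\{C,I\}$. ∎

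### A.4 Proof for Proposition 5.1

Let $h_i$ be the coordinates of $h$ in the common eigenbasis. For $\eta>0$ and $W_2=I$, condition (5) is equivalent to

$$\sum_i\frac{h_i^2}{c_i}\,F_i(\alpha,\beta)\le0 .$$

Sufficiency follows from Lemma 3.1.

For necessity, note that each $F_i$ is convex. Since the $\omega_i$ are not all equal, $\sum_iF_i$ has a positive definite quadratic part. Hence $\max_iF_i$ has compact sublevel sets and attains its minimum $t$. Suppose $t>0$.

We use the theorem of the alternative in [7]: if finitely many convex functions are never simultaneously negative, then some convex combination of them is nonnegative everywhere. Applied to the functions $F_i-t$, it gives a probability vector $\mu$ with $\sum_i\mu_iF_i\ge t$ everywhere.

Put $h_i=\sqrt{\mu_ic_i}$. This vector is regular. Otherwise $\omega_i$ would equal a constant $\omega$ on the support of $\mu$, and taking $\beta=\alpha\omega$ with $\alpha\to\infty$ would send the sum to $-\infty$. Thus $h$ violates (5), and $\mathcal R>1+\eta$. ∎

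### A.5 Proof for Theorem 5.2

The proof is an extremal argument of Chebyshev type. After rescaling, an eigenvalue $p\in[-1,1]$ of $P$ gives the eigenvalues

$$c(p)=\frac1{u_0-p},\qquad \omega(p)=\frac1{u-p}=\frac{c(p)}{1+\delta c(p)}$$

of $C$ and $W$. Let $1+\eta$ be the supremum in the theorem.

It is finite: choose α with $2\alpha\omega>c$ on $[-1,1]$ and apply Proposition 5.1. Also $\eta>0$. Indeed, $\omega$ is a strictly concave function of $c$, so (6) fails whenever $P$ has three distinct eigenvalues. Put $\rho=\sqrt{1+\eta}$ and

$$F(p;\alpha,\beta)=(\alpha\omega-\beta-c)^2-\eta\,c\,(2\alpha\omega-c).$$

**Step 1: an extremal pair.** The simple random walks on cycles of length $2^j$ have nested spectra, whose union is dense in $[-1,1]$. For each of them, Proposition 5.1 gives a nonempty compact set of pairs, and these sets are nested. So one pair $(\alpha,\beta)$ has $F\le0$ on all of $[-1,1]$. Fix this pair. Necessarily $\alpha>0$. Let $Z$ be the set of zeros of $F$ in $[-1,1]$.

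*No pair $(\alpha',\beta')$ makes $F$ negative at every point of $Z$.* If one did, then by convexity and compactness a small step from $(\alpha,\beta)$ towards it would make $F<0$ on all of $[-1,1]$. Proposition 5.1 would then apply to every chain with a smaller $\eta$, a contradiction.

**Step 2: factorization.** Given two points $p_1,p_2$, write $c_i=c(p_i)$ and take

$$\alpha'=(1+\delta c_1)(1+\delta c_2),\qquad\beta'=\delta c_1c_2 .$$

Then $\alpha'\omega(p_i)=c_i+\beta'$, so $F(p_i;\alpha',\beta')=-\eta c_i(c_i+2\beta')<0$. By Step 1, $Z$ has at least three points.

Put $s=u-p$, $s_0=u_0-p$ and $E=\alpha s_0-\beta ss_0-s$. The polynomial

$$Q(p)=s^2s_0^2\,F=E^2-\eta\,s\,(2\alpha s_0-s)$$

has degree at most four. It is not identically zero, since $Q(u_0)=\rho^2\delta^2$. It is nonpositive on $[-1,1]$, so its zeros in $(-1,1)$ have even multiplicity. Having three distinct zeros in $[-1,1]$ therefore forces

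$$Q(p)=\beta^2(p^2-1)(p-p_0)^2,\qquad\beta\ne0,\quad|p_0|<1. \tag{11}$$

Comparing the coefficients of $p^3$ gives

$$\alpha=1+\beta(u+u_0-p_0), \tag{12}$$

and hence $E=\beta s_0(u_0-p_0+p)-\delta$.

**Step 3: the sign of $\beta$.** Suppose $\beta<0$. Then $E<0$, and so $\alpha\omega-\beta-c<0$, at $p=p_0$ and at $p=1$. Move $(\alpha,\beta)$ in the direction $(1,\omega(-1))$. The derivative of $F(p)$ in this direction is

$$2(\alpha\omega-\beta-c)\big(\omega(p)-\omega(-1)\big)-2\eta\,c\,\omega .$$

It is negative at all three points of $Z=\{-1,p_0,1\}$, contradicting Step 1. Hence $\beta>0$.

**Step 4: solving for $\rho$.** Evaluate (11) at $p=u_0$ and at $p=u$, and take positive square roots:

$$\rho\delta=\beta U_0(u_0-p_0),\qquad \alpha\delta=\beta U(u-p_0). \tag{13}$$

Since $u-p_0=(u_0-p_0)+\delta$, these give

$$\alpha=U(\rho/U_0+\beta). \tag{14}$$

Equations (12) and (13) also give $\alpha=1+\beta u+\rho\delta/U_0$. Comparing with (14),

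$$\beta(u-U)=\rho\,(U-\delta)/U_0-1. \tag{15}$$

Next differentiate (11) at $p=u$. From the definition of $Q$, the left side gives $2\alpha\delta(\alpha+\beta\delta-\rho^2)$. Using (13), the right side gives $2\alpha\delta(u\alpha\delta/U^2+\beta U)$. Therefore

$$\rho^2=\alpha\,(1-u\delta/U^2)-\beta\,(U-\delta).$$

Multiplying by $U$ and substituting (14), and then (15), yields

$$U\rho^2=\frac{\rho}{U_0}(U^2-u\delta)-\delta\beta(u-U)=\frac{\rho}{U_0}\big(U^2-u\delta-\delta U+\delta^2\big)+\delta .$$

Since $U_0^2=U^2-2u\delta+\delta^2$, the last bracket equals $U_0^2+\delta(u-U)$. This proves (8), which has exactly one positive root because $\delta>0$.

Finally, as $\gamma_0\to1$, equation (8) gives $\rho U_0\to(u-1)(u-U)/U$. Squaring, and using $(u-U)(u+U)=1$ and $U_0^2\sim1-\gamma_0^2$, gives the stated asymptotics. ∎

### A.6 Proof for Proposition 5.3

Let $z_S=(X^\top SX)^{-1}X^\top S\mathbf 1$, so that the coefficient vector of $S$ at $x$ satisfies $\mathbf 1^\top a=x^\top z_S$. Define $z_I$ in the same way. We first find one $X$ for which $z_S$ and $z_I$ are independent.

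Let $q_2,q_3$ be eigenvectors of $P$ for two distinct eigenvalues other than $1$, and put $h=\mathbf 1+q_2+q_3$. The vectors $\mathbf 1$, $h$ and $Wh$ are independent. So there is a vector $a$ with

$$a^\top\mathbf 1=0,\qquad a^\top h=0,\qquad(a+h)^\top Wh=0 .$$

By Section A.1, $a+h$ and $a$ are the TD and OLS coefficient vectors for some $(X,x)$. For this pair, $x^\top z_I=0$ and $x^\top z_S=\mathbf 1^\top h=n$. Since $S\mathbf 1=(1-\gamma)\mathbf 1$, the fact that $z_S\ne0$ implies $X^\top\mathbf 1\neq0$, and so $z_I\ne0$. Hence $z_S$ and $z_I$ are independent.

Both vectors are rational in $X$, so they are independent for almost every $X$. For any such $X$, choose $x$ with $x^\top z_I=0$ and $x^\top z_S=1$. Neither coefficient vector depends on $\gamma_0$.

The OLS coefficient vector lies in $\mathbf 1^\perp$. On that subspace $C$ stays bounded as $\gamma_0\to1$, because the eigenvalue $1$ of $P$ is simple. The TD coefficient vector has $\mathbf 1^\top a=1$, so its variance is at least $1/(n(1-\gamma_0))$. ∎
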